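# Learning to Cache from a Blind Broadcast in Dense Small-Cell Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—When $K$ small cells share a backhaul that refreshes one cache per slot, the regret of a cell grows with $K$. We show that this growth disappears if all cells overhear the backhaul and only file transmissions are limited. In each slot, the macro cell broadcasts $b$ uniformly random files from a common library of $N$ files. A cell can store only what it already holds or what is on air, and it observes only its own hits. For any demand sequence fixed in advance, a cell with cache size $c$ achieves regret $O\big((1+\sqrt{c/b}\,\ln(eN/c))\sqrt{cNT}\big)$ over $T$ slots, for every $K$. For $c\le\min\{b,N/2\}$ and $T\ge N/c$, this is within a factor $O(\ln(eN/c))$ of the best worst-case regret with a private, unlimited backhaul. For stationary demand, a second algorithm achieves logarithmic regret independent of $K$. In contrast, round-robin refreshing forces regret $\Omega(\sqrt{KcNT})$ when $c\le N/2$ and $T\ge 2KN/c$. For $c=b=1$, every broadcast order fixed in advance forces regret $\Omega((T/\log T)^{2/3})$.

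*Index Terms*—Cellular Content Caching, Multi-armed Bandits, Data Broadcast.

## I. INTRODUCTION

A cache at a Small-Cell Base Station (SBS) is useful only if it holds what the local users want. Their preferences are rarely known beforehand, and the SBS may see requests only for the files it stores. Cache placement has therefore been studied as a combinatorial multi-armed bandit problem [1]. Hu, Tanha, Sajjadi and Pan [2] added a constraint that arises in dense networks. One Macro-Cell Base Station (MBS) refreshes $K$ caches in turn, so each cache is locked for $K$ slots at a time. Their regret bound contains a term linear in $K$.

The backhaul in that model is wireless, so a file sent to one SBS could be overheard by all of them. *If the cells may overhear, must the regret of a cell still grow with the number of cells?* It is not obvious that overhearing helps. The cells have unrelated tastes, and for large $K$ the transmissions cannot be tailored to each. If $b$ out of $N$ files are on air per slot, a cell waits about $N/b$ slots for any particular file, which looks like another lock-up. We show that this wait costs almost nothing once $b$ reaches the cache size, which is the backhaul that [2] already reserves.

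Filling client caches from a common broadcast goes back to broadcast disks [3], which were not analyzed in terms of regret. The closest learning model that we know is the flickering bandit [4], in which a learner keeps its arm or moves along an edge of a random graph. That work treats one play and stationary rewards, with regret $O(N\log(NT)/\Delta_{\min}^2)$, and leaves non-stationary rewards open. In sleeping bandits [5], an unavailable arm cannot be kept, and the benchmark is itself restricted by availability. Our problem can also be viewed as an adversarial Markov decision process with bandit feedback. The $\sqrt T$ bound of [6] requires every policy to mix, which fails here because a cell may never swap. For communicating processes, the general rate is $T^{2/3}$ [7], [8].

Our approach rests on one observation. A cell needs to change files quickly only when it is undecided among many, and then one of those files is soon on air. We therefore assign each cache position a *group* of files and let it take any member that appears. The groups are drawn by combining systematic sampling [9] with slice sampling [10]. The weights are updated by mirror descent for semi-bandits [11], with the hybrid regularizer that [12] uses for delayed feedback.

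The contributions are as follows. (i) We propose Rotating-Group Caching (RGC) for arbitrary demand fixed in advance. Its regret is independent of $K$, and for $b\ge c$ it is within a factor $O(\ln(eN/c))$ of the unconstrained rate $\sqrt{cNT}$. (ii) For stationary demand with $c\le\min\{b,N/2\}$ and $T\ge N$, we keep the order of the logarithmic term in [2] and remove the term in $K$. (iii) We prove that no unicast schedule avoids a dependence on $K$. (iv) For $c=b=1$, we prove that $\sqrt T$ regret is impossible with a deterministic broadcast order.

Section II gives the model. Section III presents the algorithms, their regret and the resources they need. Section IV gives the lower bounds, and Section V concludes. All proofs are in the appendices.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

An MBS serves $K$ small cells from a library $\mathbb F$ of $N$ files of equal size. We describe one cell and omit its index. Its cache holds $c$ files, where $1\le c<N$, and different cells may have different $c$. The cache content in slot $t=1,\dots,T$ is $\mathbb S_t$. The initial content $\mathbb S_0$ is a fixed set of $c$ files, and $T$ is known.

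The reward $r_t(j)\in[0,1]$ is the fraction of the cell's users who request file $j$ in slot $t$. It is observed only if $j\in\mathbb S_t$. We consider two kinds of demand.

- *Arbitrary demand* is any sequence $r_1,\dots,r_T$ chosen before the first slot, independently of all random choices of the network.
- *Stationary demand* is the special case of i.i.d. vectors $r_t$ with means $\theta_j$. It includes the model of [2], with rewards divided by the number of users.

No relation between the demands of different cells is assumed. The regret of a cell is

$$\mathcal R^T=\max_{|\mathbb S|=c}\ \mathbb E\sum_{t=1}^T\Big(\sum_{j\in\mathbb S}r_t(j)-\sum_{j\in\mathbb S_t}r_t(j)\Big).\tag{1}$$

With a *unicast backhaul*, the MBS rewrites one cache per slot and the others stay unchanged. With a *broadcast backhaul*, the MBS sends a set $\mathbb B_t$ of $b$ files at the start of slot $t$. Every SBS receives it and chooses

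$$\mathbb S_t\subseteq\mathbb S_{t-1}\cup\mathbb B_t,\qquad|\mathbb S_t|=c.\tag{2}$$

There is no spare storage. The broadcast is *blind* if the sets $\mathbb B_t$ are independent, uniformly random $b$-subsets of $\mathbb F$. Throughout,

$$\lambda=b/N,\qquad\Lambda=1+\ln(N/c).$$

**Remark 1.** The library is the union of the cells' catalogs. Broadcasting helps when catalogs overlap, even if popularities differ completely. With disjoint catalogs, $N$ itself grows with $K$. Only file transmissions count against $b$; hit reports and policy messages do not.

## III. BLIND-BROADCAST CACHING ALGORITHMS

We first introduce RGC, then state the regret bounds, and finally discuss the resources required.

RGC works in epochs. After each slot, an independent coin ends the epoch with probability $\kappa\le\lambda/2$. During an epoch, the cell has a weight vector $x$ with positive entries in

$$\mathcal X=\Big\{x\in[0,1]^{\mathbb F}:\sum_jx_j=c\Big\}.$$

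Write $x(D)=\sum_{j\in D}x_j$, and let $\mathbb S$ be the cache when the epoch begins. The groups are drawn as follows.

1. *Blocks.* Start with every file as its own block. Among the files outside $\mathbb S$, merge two blocks of weight at most $1/2$ each for as long as possible. Every block then has weight at most 1.
2. *Selection.* Lay half-open intervals of lengths $x(D)$ end to end on $[0,c)$. Draw $V$ uniformly from $[0,1)$ and select the blocks containing $V,V+1,\dots,V+c-1$. This selects $c$ distinct blocks, each block $D$ with probability $x(D)$.
3. *Groups.* For each selected $D$, let $m_D(u)=|\{j\in D:x_j>u\}|$. Draw $u>0$ with density $m_D(u)/x(D)$, and form the group $G=\{j\in D:x_j>u\}$.
4. *Positions.* Assign the $c$ groups to the $c$ cache positions. A group $\{j\}$ with $j\in\mathbb S$ goes to the position that holds $j$. Then each position draws a uniform *target* from its group.

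A position keeps its old file until its target is on air. It then takes the target and becomes *active*. In each later slot of the epoch with $\mathbb B_t\cap G\ne\emptyset$, it takes a uniformly random file of $\mathbb B_t\cap G$. The groups are disjoint, and no group contains the old file of another position. Hence the cache always holds $c$ distinct files and satisfies (2).

Let $\ell_t=1-r_t$ be the loss vector, with $\ell_t=0$ for $t>T$. Consider an epoch that covers slots $\tau+1,\dots,\tau+L$. Let $Y_s(j)$ indicate that an active position holds $j$ in slot $\tau+s$. Put

$$\alpha_s=1-(1-\lambda)^s,\qquad\gamma=\frac{1-\lambda}{1-\kappa},\qquad w_s=\frac{\lambda}{\alpha_s}\sum_{i=0}^{s-1}\gamma^i,$$

with $0^0=1$. The loss estimate of the epoch is

$$\hat g_j=\frac1{x_j}\sum_{s=1}^Lw_sY_s(j)\,\ell_{\tau+s}(j).\tag{3}$$

The factors $w_s$ charge a file for the time it is expected to linger after the epoch ends. The next weight vector is

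$$x^+=\arg\min_{y\in\mathcal X}\ \langle\hat g,y\rangle+\mathcal D(y,x).\tag{4}$$

Here $\mathcal D$ is the Bregman divergence of $\sum_j\psi(y_j)$, where

$$\psi(y)=-4a_1\sqrt y+a_2\,y\ln y,\qquad a_1=\sqrt{2T},\qquad a_2=6\sqrt{T/\kappa}.$$

Since $\psi'(0+)=-\infty$, all weights stay positive.

**Algorithm 1** RGC (for each cell)

- 1: $x\leftarrow(c/N,\dots,c/N)$
- 2: **while** slots remain **do**
- 3: &emsp;Draw groups and targets by steps 1–4, and mark all positions inactive.
- 4: &emsp;**repeat**
- 5: &emsp;&emsp;Receive $\mathbb B_t$, update the positions, and record the hits.
- 6: &emsp;**until** the coin ends the epoch
- 7: &emsp;Update $x$ by (3) and (4).
- 8: **end while**

**Theorem 1.** *Under a blind broadcast and arbitrary demand, RGC with $0<\kappa\le\lambda/2$ guarantees in every cell*

$$\mathcal R^T\le12\sqrt{cNT}+13\,c\Lambda\sqrt{T/\kappa}.$$

*In particular, $\kappa=\lambda/2$ gives $\mathcal R^T\le\big(12+19\Lambda\sqrt{c/b}\big)\sqrt{cNT}$ for any number of cells.*

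For $c\le N/2$ and $T\ge N/c$, even an unlimited private backhaul leaves worst-case regret $\Omega(\sqrt{cNT})$; see Proposition 1. In this range, Theorem 1 is optimal up to a factor $O(\Lambda)$ when $b\ge c$. It is optimal up to a constant when $b\ge c\Lambda^2$, and also when $b\ge c$ and the cache holds a constant fraction of the library.

For stationary demand, suppose the best set $\mathbb S^*$ is unique. For $i\notin\mathbb S^*$, let $\Delta_i=\min_{j\in\mathbb S^*}\theta_j-\theta_i$. Appendix B adapts phased elimination [13] to the constraint (2).

**Theorem 2.** *Under a blind broadcast and stationary demand with a unique best set, the elimination algorithm guarantees*

$$\mathcal R^T=O\Big(\sum_{i\notin\mathbb S^*}\frac{\ln(NT)}{\Delta_i}+\frac{cN}{b}\ln(NT)\Big),$$

*with a universal constant. If $c\le\min\{b,N/2\}$, the second term is at most twice the first.*

In the same units, the bound of [2] is of order $\sum_{i\notin\mathbb S^*}\big(\ln T/\Delta_i+K\sum_{j\in\mathbb S^*}(\theta_j-\theta_i)\big)$.

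We now turn to resources. The backhaul carries $b$ files per slot, chosen without any feedback. Cells can therefore join, leave or run different algorithms without affecting one another. Within an RGC epoch, an SBS needs only table look-ups and random choices. An update requires one separable convex minimization and a sort, and it occurs once per $1/\kappa$ slots on average.

If all updates run at the MBS, its load grows with $K$. To keep the budget in [2] of one update per slot, here as a long-run average, take $\kappa=\min\{\lambda/2,1/K\}$. For $b\ge c$, Theorem 1 then gives $O\big(\Lambda(\sqrt{cNT}+c\sqrt{KT})\big)$. Thus $K$ and $N$ enter through separate terms, whereas under round robin they multiply, as we show next.

## IV. LIMITS OF UNICAST AND FIXED SCHEDULES

We begin with the unconstrained benchmark. Its order is known; see, e.g., [14]. Appendix C includes a proof for the range needed here.

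**Proposition 1.** *Let $c\le N/2$ and $T\ge N/c$. Even if the cache can be rewritten in every slot, every algorithm has $\mathcal R^T\ge\sqrt{cNT}/4000$ for some stationary demand.*

Put $d=\lfloor\log_2T\rfloor+1$.

**Theorem 3.** *Consider a unicast backhaul, $K\ge4$ cells of cache size $c\le N/2$, and any algorithm.*

*(i) For any schedule, even a random and adaptive one, some stationary demands make the average regret of the cells at least $\min\{cT/4,\ KN/128\}$.*

*(ii) For the round-robin schedule and $T\ge2KN/c$, some demands make the average regret at least $\sqrt{KcNT}/6000$.*

*(iii) For any schedule, $c=1$ and $T\ge KN$, some demands give some cell regret at least $\sqrt{KNT}/(2000\,d)$.*

The usual way to broadcast a library is to cycle through it. The next result shows that no deterministic order can replace the random one in Theorem 1.

**Theorem 4.** *Let $c=b=1$, and let $\mathbb B_1,\dots,\mathbb B_T$ be any fixed sequence. For every algorithm, some demand, which may depend on that sequence, gives*

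$$\mathcal R^T\ge\frac{(T/d)^{2/3}}{1400}-\frac12.$$

The reason is that a demand aligned with the broadcast order can charge the cell for every swap.

## V. CONCLUSIONS

When file transmissions are the limited resource, the growth of regret with network density comes from refreshing caches one at a time. A random broadcast of one cache's worth of files per slot lets any number of cells with a common library learn almost as well as with private backhauls. Two questions remain open: whether the factor $\Lambda$ is needed when $b=c\ll N$, and what the optimal regret is when $b\ll c$.

## APPENDIX A: PROOF OF THEOREM 1

If $T<1/\kappa$, then $\mathcal R^T\le cT\le c\sqrt{T/\kappa}$. So assume $T\ge1/\kappa$. Condition on the demand, and let the last epoch run past $T$ with zero losses.

In Lemmas 1 and 2, we fix an epoch starting after slot $\tau$ and condition on the history up to $\tau$. Put $z_j=1/|G|$ if $j$ lies in a group $G$, and $z_j=0$ otherwise.

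**Lemma 1.** *We have $\mathbb Ez_j=x_j$ and $\sum_j\mathbb E[z_j^2]/x_j\le3c\Lambda$.*

*Proof.* Let $j$ lie in block $D$. It belongs to a group exactly when $D$ is selected and $u<x_j$. Hence

$$\mathbb Ez_j=x(D)\int_0^{x_j}\frac{m_D(u)}{x(D)}\cdot\frac{du}{m_D(u)}=x_j,\qquad\mathbb Ez_j^2=\int_0^{x_j}\frac{du}{m_D(u)}.$$

If $j$ has the $i$-th largest weight in $D$, then $m_D(u)\ge i$ for $u<x_j$. Therefore

$$\sum_{j\in D}\frac{\mathbb Ez_j^2}{x_j}\le\sum_{i\le|D|}\frac1i\le1+\ln|D|.$$

There are $c$ blocks inside $\mathbb S_\tau$. Outside it, at most $2c-1$ blocks have weight above $1/2$, and at most one does not. So the number $q$ of blocks satisfies $c\le q\le3c$. By concavity, $\sum_D(1+\ln|D|)\le q(1+\ln(N/q))\le3c\Lambda$. ∎

Define the smoothed loss $\bar\ell_t=\sum_{i\ge0}\lambda(1-\lambda)^i\ell_{t+i}$. It plays the role of the action-value function in [6].

**Lemma 2.** *Given $L\ge s$,*

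$$\mathbb E\mathbf 1_{\mathbb S_{\tau+s}}=(1-\lambda)^s\mathbf 1_{\mathbb S_\tau}+\alpha_sx.\tag{5}$$

*Moreover,*

$$\mathbb E\hat g=\mathbb E\sum_{u=1}^L\bar\ell_{\tau+u},\qquad\mathbb E\hat g_j^2\le\frac8{\kappa x_j}+\frac{12\,\mathbb Ez_j^2}{\kappa^2x_j^2}.\tag{6}$$

*Proof.* The length $L$ is independent of the motion of the positions, so imagine that the motion continues forever. Condition on the groups and their assignment, but not on the targets.

Consider a position with group $G$ of size $m$. Whatever its target is, its activation time is geometric with parameter $\lambda$. So it is active at step $s$ with probability $\alpha_s$. Given the activation time, its file is uniform on $G$ at that time. By symmetry of $\mathbb B_t$, in each later slot the file is redrawn uniformly from $G$ with probability

$$\rho=\Pr(\mathbb B_t\cap G\ne\emptyset)\ge1-(1-\lambda)^m\ge\frac{\lambda m}{1+\lambda m}.$$

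For $j\in G$ and $h\ge0$, it follows that

$$\mathbb EY_s(j)=\alpha_sz_j,\qquad\mathbb E[Y_s(j)Y_{s+h}(j)]\le z_j^2+z_j(1-\rho)^h.\tag{7}$$

Inactive positions hold their files from $\mathbb S_\tau$. Averaging over the groups with Lemma 1 gives (5).

Since $\Pr(L\ge s)=(1-\kappa)^{s-1}$, the same averaging gives

$$\begin{aligned}\mathbb E\hat g&=\sum_{s\ge1}(1-\kappa)^{s-1}\alpha_sw_s\,\ell_{\tau+s}\\&=\sum_{s\ge1}\sum_{u=1}^s(1-\kappa)^{u-1}\lambda(1-\lambda)^{s-u}\ell_{\tau+s}=\sum_{u\ge1}(1-\kappa)^{u-1}\bar\ell_{\tau+u}.\end{aligned}$$

This is the first part of (6). For the second part, $1-\lambda\le\gamma<1$ and $\kappa\le\lambda/2$ give

$$w_s=\frac{1-\gamma^s}{1-(1-\lambda)^s}\cdot\frac{\lambda(1-\kappa)}{\lambda-\kappa}\le2.$$

Also $1/\rho\le1+z_j/\lambda$, $\mathbb EL=1/\kappa$ and $\mathbb EL^2\le2/\kappa^2$. Given the groups, (7) therefore yields

$$\mathbb E\Big(\sum_{s\le L}Y_s(j)\Big)^2\le z_j^2\,\mathbb EL^2+\frac{2z_j\,\mathbb EL}{\rho}\le\frac{3z_j^2}{\kappa^2}+\frac{2z_j}\kappa.$$

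The final bound also holds when $j$ is in no group. Average over the groups and multiply by $4/x_j^2$. ∎

*Reduction to the estimates.* Let $v$ be the indicator vector of any $c$ files. Let $x(t)$ be the weight vector in force in slot $t$, and let $y_t=\mathbb E\mathbf 1_{\mathbb S_t}$. Condition on the start $\tau$ of the epoch containing $t$ and on the history up to $\tau$. Apply (5) with $s=t-\tau$ and with $s-1$; it is trivial at $0$. Since $\alpha_s=(1-\lambda)\alpha_{s-1}+\lambda$, we obtain

$$y_t=(1-\lambda)y_{t-1}+\lambda\,\mathbb Ex(t).$$

Unrolling this recursion gives

$$y_t-v=(1-\lambda)^t(y_0-v)+\sum_{u=1}^t\lambda(1-\lambda)^{t-u}\,\mathbb E[x(u)-v].$$

Let $x^e$ and $\hat g^e$ belong to epoch $e$. Sums over $e$ range over the epochs whose first slot is at most $T$, a condition determined before the epoch begins. By (6), the regret against $v$ is

$$\sum_{t=1}^T\langle y_t-v,\ell_t\rangle\le\frac c\lambda+\mathbb E\sum_{u=1}^T\langle x(u)-v,\bar\ell_u\rangle=\frac c\lambda+\mathbb E\sum_e\langle x^e-v,\hat g^e\rangle.\tag{8}$$

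*Mirror descent.* The optimality condition for (4) gives

$$\langle\hat g,x-v\rangle\le\mathcal D(v,x)-\mathcal D(v,x^+)+\big[\langle\hat g,x-x^+\rangle-\mathcal D(x^+,x)\big].$$

We bound the bracket coordinate by coordinate. Since $\hat g\ge0$, a coordinate with $x_j^+\ge x_j$ contributes at most zero. The function $\psi''(y)=a_1y^{-3/2}+a_2/y$ is decreasing. So a coordinate with $\delta=x_j-x_j^+>0$ contributes at most

$$\hat g_j\delta-\tfrac12\psi''(x_j)\delta^2\le\frac{\hat g_j^2}{2\psi''(x_j)}.$$

In the second-moment bound of (6), use $1/\psi''(x_j)\le x_j^{3/2}/a_1$ for the first term and $1/\psi''(x_j)\le x_j/a_2$ for the second. By Lemma 1 and $\sum_j\sqrt{x_j}\le\sqrt{cN}$, the bracket has conditional expectation at most

$$\frac{4\sqrt{cN}}{\kappa a_1}+\frac{18c\Lambda}{\kappa^2a_2}.$$

The expected number of epochs is $1+\kappa(T-1)\le2\kappa T$. Since $x^1$ is uniform,

$$\mathcal D(v,x^1)=\sum_j\big(\psi(v_j)-\psi(c/N)\big)\le4a_1\sqrt{cN}+a_2c\Lambda.$$

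Thus (8) is at most

$$\frac c\lambda+\Big(4a_1+\frac{8T}{a_1}\Big)\sqrt{cN}+\Big(a_2+\frac{36T}{\kappa a_2}\Big)c\Lambda=\frac c\lambda+8\sqrt{2cNT}+12c\Lambda\sqrt{T/\kappa}.$$

Finally, $c/\lambda\le c/\kappa\le c\sqrt{T/\kappa}$ and $8\sqrt2<12$. ∎

## APPENDIX B: PROOF OF THEOREM 2

*The algorithm.* It keeps an accepted set $A$, initially empty, and an undecided set $U$, initially $\mathbb F$. At the start of each phase, the cache contains $A$ and is contained in $A\cup U$. Write $c'=c-|A|$. Phase $h=1,2,\dots$ uses $\varepsilon=2^{-h}$ and $n_h=\lceil2\varepsilon^{-2}\ln(NT)\rceil$, and has three steps.

1. *Sample.* A file of $U$ is *pending* until it has been cached for $n_h$ slots of this phase. In each slot, scan the uncached pending files on air in order of index. Load each in place of a cached non-pending file of $U$, as long as one exists. Continue until no file is pending.
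2. *Decide.* Let $\hat\theta_j$ average the first $n_h$ samples of $j$ in the phase, and let $\hat\theta_{(i)}$ be the $i$-th largest value in $U$. Move $j$ to $A$ if $\hat\theta_j>\hat\theta_{(c'+1)}+2\varepsilon$. Discard $j$ if $\hat\theta_j<\hat\theta_{(c')}-2\varepsilon$. At most $c'$ files are accepted, and at most $|U|-c'$ are discarded.
3. *Settle.* Choose a set of $c$ files that contains the new $A$ and is contained in the new $A\cup U$. Swap its missing files in for the surplus ones as they come on air. If $|A|=c$ or $|A\cup U|=c$, keep this cache forever.

For the analysis, let the algorithm run past $T$. Only the first $T$ phases matter. Below, $A$, $U$ and $c'$ refer to the start of a phase.

*Length of a phase.* Let $j$ be pending and uncached. Call a slot *blocked* for $j$ if no replaceable file is left after the files of smaller index have been scanned. In such a slot the cache holds $c'$ pending files, so there are at most $n_h|U|/c'$ blocked slots.

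Given the past, the slot is unblocked exactly when $|\mathbb B_t\cap J|$ is below a fixed threshold, for a fixed set $J\not\ni j$. Given $|\mathbb B_t\cap J|=i$, file $j$ is on air with probability $(b-i)/(N-|J|)$. This decreases in $i$ and has mean $\lambda$. So, given the past and that the slot is unblocked, $j$ is loaded with probability at least $\lambda$.

Put $H=\lceil3\ln(NT)/\lambda\rceil$. File $j$ waits more than $H$ unblocked slots with probability at most $(NT)^{-3}$. The same bound holds for a file to wait more than $H$ slots in step 3. By Hoeffding's inequality, $|\hat\theta_j-\theta_j|>\varepsilon$ has probability at most $2(NT)^{-4}$. Over all files and phases, these failures have probability at most $4(NT)^{-2}$ and contribute $O(1)$ regret.

Assume that no failure occurs. A pending file is never evicted, so the phase lasts at most

$$n_h|U|/c'+n_h+2H\le2n_h|U|/c'+2H$$

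slots.

*Cost of a phase.* An accepted file has a larger true mean than $|U|-c'$ files of $U$. A discarded file has a smaller true mean than $c'$ of them. By induction, $A\subseteq\mathbb S^*\subseteq A\cup U$ in every phase.

The estimates of the files left undecided lie in an interval of length $4\varepsilon$, so their true means lie in one of length $6\varepsilon$. Hence, at the start of phase $h$, the means in $U$ differ by at most $12\cdot2^{-h}$. This also holds for $h=1$.

Let $f=|U|-c'=|U\setminus\mathbb S^*|$. Throughout the phase, the cache contains $A$ and is contained in $A\cup U$, so it misses at most $\min\{c',f\}$ files of $\mathbb S^*$. Since $\min\{c',f\}\,|U|/c'\le2f$, the phase costs at most $12\cdot2^{-h}(4n_hf+2cH)$.

While phases continue, $U$ contains a file of $\mathbb S^*$. So a file $i\notin\mathbb S^*$ counts toward $f$ only if $\Delta_i\le12\cdot2^{-h}$. Summing the two geometric series over $h$ proves the bound. The last claim follows from $\Delta_i\le1$ and $cN/b\le N\le2(N-c)$. ∎

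## APPENDIX C: PROOFS OF THE LOWER BOUNDS

Each proof draws the demand at random, and a fixed hard demand follows by averaging. A fractional reward can be read as the request probability of a single user. This preserves expected rewards and gives the learner no additional information.

*Proof of Proposition 1.* Let $p=c/N$ and $\varepsilon=1/(200\sqrt{pT})$. Make each file *good* independently with probability $p$. Rewards are independent Bernoulli variables, with mean $1/2+\varepsilon$ for good files and $1/2$ for the others.

Let $X$ count the good files. The best set contains $\mathbb E\min\{X,c\}\ge0.63c$ of them in expectation. Indeed, this quantity is at least $1-1/e$ for $c=1$. For $c\ge2$, it equals $c-\mathbb E|X-c|/2\ge c-\sqrt c/2$.

Let $n_j$ count the slots in which $j$ is cached. Put $Z_j=n_j$ if $n_j\le25pT$, and $Z_j=T$ otherwise. Then $Z_j$ depends on file $j$ only through its first $\lfloor25pT\rfloor$ samples. Each sample carries divergence at most $4\varepsilon^2$, so Pinsker's inequality gives

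$$\mathbb E[n_j\mid j\text{ good}]\le\mathbb E[Z_j\mid j\text{ good}]\le\mathbb EZ_j+0.04T.$$

Since $\sum_jn_j=cT$, we have $\sum_jZ_j\le cT+NT/25$. So good files are cached at most $p(cT+0.08NT)\le0.58cT$ times in expectation. The regret is at least $0.05\,\varepsilon cT=\sqrt{cNT}/4000$. ∎

The next lemma uses the multiscale random walk of Dekel, Ding, Koren and Peres [8]. Its form as a switching budget is due to Altschuler and Talwar [15], and the sharp logarithmic factor for switching costs is due to Gan [16]. We prove the version that we need.

**Lemma 3.** *Consider a learner that holds one of $M\ge2$ files and may switch freely. For every $Q\ge M$, there is a random demand with a distinguished file $\chi$ whose reward is largest in every slot, such that every learner with at most $Q/8$ expected switches has expected regret at least $T\sqrt{M/Q}/(700d)$ against $\chi$.*

*Proof.* Let $\pi(t)$ be $t$ with its lowest nonzero binary digit cleared. Put $W_0=0$ and $W_t=W_{\pi(t)}+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma^2=1/(256d)$. Draw $\chi$ uniformly and put $\varepsilon=\sqrt{M/Q}/(128d)$. Let $r_t(j)$ be $1/2+W_t+\varepsilon\mathbf 1\{j=\chi\}$, clipped to $[0,1]$. Each $W_t$ sums at most $d$ increments. By Chebyshev's inequality, clipping occurs in a given slot with probability at most $1/16$.

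Freeze the learner after $\lfloor Q\rfloor$ switches. By Markov's inequality, this changes its play with probability at most $1/8$. Condition on its internal randomness and show it the unclipped rewards. Let $A_t$ be its file, with $A_0$ a dummy. Let $P_j$ be the law of its observations when $\chi=j$, and $P_0$ the law when $\varepsilon$ is replaced by zero. The chain rule gives

$$\mathrm{KL}(P_0\|P_j)=\frac{\varepsilon^2}{2\sigma^2}\,\mathbb E_0\big|\{t:\mathbf 1\{A_t=j\}\ne\mathbf 1\{A_{\pi(t)}=j\}\}\big|.$$

Each slot lies in at most $d$ of the intervals $(\pi(t),t]$, one for each dyadic length. So at most $d(Q+1)\le2dQ$ values of $t$ have $A_t\ne A_{\pi(t)}$, and each is counted for at most two files. Thus $\sum_j\mathrm{KL}(P_0\|P_j)\le512\varepsilon^2d^2Q$. By the inequalities of Pinsker and Jensen, the average total variation distance between $P_0$ and $P_j$ is at most $16\varepsilon d\sqrt{Q/M}=1/8$.

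The original learner therefore holds $\chi$ for an expected fraction at most $1/M+1/8+1/8\le3/4$ of the slots. Its regret is at least $(1/4-1/16)\varepsilon T$, which proves the claim. ∎

*Proof of Theorem 3.* Draw the cells' demands independently. From the viewpoint of one cell, the rest of the network is then internal randomness of its learner.

(i) In each cell, a uniformly random set of $c$ *popular* files has reward 1, and all others have reward 0. Let $h=\lfloor N/(2c)\rfloor$ and $T_0=\min\{T,\lfloor Kh/4\rfloor\}$.

List the first $hc$ distinct files that a cell holds, padding with unseen files if necessary. By exchangeability of the unseen files, the list contains $hc^2/N\le c/2$ popular files in expectation. A cell needs at least $h$ refreshes to hold a file outside its list, and at most $K/4$ cells receive that many within $T_0$ slots. No slot has negative regret, so the average regret is at least $T_0(c-c/2-c/4)$. Finally, $\lfloor Kh/4\rfloor\ge Kh/8\ge KN/(32c)$.

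(ii) Each cell has $n\ge T/K-2\ge T/(2K)\ge N/c$ complete lock-up periods. Take the random demand in the proof of Proposition 1 with horizon $n$. Repeat its $i$-th reward vector throughout period $i$, and use zero rewards in the remaining slots. The cache is constant in each period, so the expected regret is at least $K\sqrt{cNn}/4000\ge\sqrt{KcNT}/6000$.

(iii) Use Lemma 3 in each cell, with $M=N$ and $Q=8T/K$. The network makes at most $T$ switches in total, so some cell makes at most $T/K=Q/8$ in expectation. Its expected regret is at least $\sqrt{KNT/8}/(700d)\ge\sqrt{KNT}/(2000d)$. ∎

*Proof of Theorem 4.* Let $Q=(T/d)^{2/3}$. The claim is trivial if $Q<2$. Let file 1 be the initially cached file, and let file 2 be any other file. Split the sequence of broadcasts of these two files into maximal runs of the same file. Let $t_1<\dots<t_m$ be the slots of the last broadcasts in the runs, and let $o_i$ be the file sent at $t_i$. The $o_i$ alternate.

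In slot $t_i$, give a bonus of 1 to whichever of files 1 and 2 is not $o_i$. There are no other bonuses. The reward of each of these two files is half the sum of its bonus and its reward in Lemma 3 with $M=2$. All other files have reward zero.

Let $A_t$ be whichever of files 1 and 2 the cell has held most recently. The cell earns at most the reward of $A_t$, and its observations can be computed from that reward. So $(A_t)$ is a two-file learner to which Lemma 3 applies. Let $R\ge0$ be its expected regret there.

With $t_0=0$, in the slots $(t_{i-1},t_i]$ this learner can switch only to $o_i$, and it cannot switch after $t_m$. Let $s_i\in\{0,1\}$ count its switches in $(t_{i-1},t_i]$, and let $\beta_i$ be the bonus it collects at $t_i$. For $i\ge2$ there are two cases.

- If $\beta_{i-1}=1$, it already holds $o_i$, so $s_i=\beta_i=0$.
- If $\beta_{i-1}=0$, it holds $o_{i-1}$, so $\beta_i=1-s_i$.

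Thus $\beta_{i-1}+\beta_i+s_i=1$ for $i\ge2$, and also $\beta_1+s_1\le1$. Summing gives $\sum_i\beta_i\le(m+1-\sum_is_i)/2$. Either fixed file collects at least $(m-1)/2$ bonuses. The expected regret of the cell against $\chi$ is therefore at least

$$\tfrac12\Big(R+\tfrac12\,\mathbb E\sum_is_i-1\Big).$$

By Lemma 3, either $\mathbb E\sum_is_i>Q/8$ or $R\ge Q/700$. In both cases, the regret is at least $Q/1400-1/2$. ∎
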